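# The Price of Laziness: Near-Optimal Edge Selection for Path Libraries with Independent Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

When edge evaluation is expensive, motion planners search lazily: they compute the path that currently looks shortest and evaluate only edges on that path. We ask how much this restriction costs compared with an optimal policy that may evaluate any edge. We consider libraries of $m$ paths with at most $h$ edges each, independent edge lengths with known distributions, and a fixed rule for breaking ties.

We give a randomized edge selector whose expected cost is $O(\log(mh)\log h)$ times that of the optimal unrestricted policy. It allows arbitrary length distributions and evaluation costs, and it never enumerates the library. We prove a matching $\Omega(\log m\log h)$ lower bound for $(\log m)^{C}\le h\le m$, where $C$ is an absolute constant. The lower bound holds for Bernoulli edges, unit costs, and selectors with unlimited computation.

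Without a small library, laziness can be exponentially worse. There are $n$-edge graphs, with unit costs and each edge valid with probability $1/2$, on which an optimal policy makes $O(\log^2 n)$ evaluations in expectation and every lazy policy makes $\Omega(n/\log^2 n)$.

## 1 Introduction

Collision checking dominates the running time of many motion planners. Lazy PRM [1] and the LazySP framework [2] therefore postpone it. They find the shortest path under optimistic edge lengths, ask an *edge selector* for one edge of that path, evaluate it, and repeat.

The selector matters. Suppose $m$ paths share an edge that is blocked with probability $1-1/m$, and each has a private edge that is surely blocked. Always selecting the edge most likely to be blocked takes $m$ evaluations, although two suffice in expectation.

Choudhury, Javdani, Srinivasa and Scherer [3] proposed to judge a planner against the optimal sequence of evaluations, given independent edge priors and a library of candidate paths. They sought any feasible path in the library. In their experiments, confining evaluations to one promising path usually helped. They also gave an example in which it hurts badly.

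We study this restriction for shortest paths, where it defines lazy search. Haghtalab et al. [4] showed that on some graph no selector is exactly optimal. Two questions remain. How far from optimal can the best selector be? Can a simple selector attain that bound? We call the worst ratio between the best lazy policy and the best policy the *price of laziness*. It turns out to be governed by the size of the library.

Our selector rests on one observation. A correct policy must either verify the current path or show that it is longer than we now believe. Any excess length that we have found, and that an optimal policy ignores, must therefore be matched by edges that the optimal policy evaluates and we have not. Randomization turns this into a lower bound on the optimal cost, with no knowledge of the competing paths.

Our results, all for independent edges, are as follows.

1. A lazy selector, CREDIT, is within $O(\log(mh)\log h)$ of the optimal unrestricted policy. The guarantee extends to a sequence of planning queries that the optimal policy knows in advance and the selector does not (Theorem 1).
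2. The price of laziness is $\Theta(\log m\log h)$ for $(\log m)^C\le h\le m$ (Theorem 2). It is $\Theta(h)$ for $h\le\log m$ when costs may be nonuniform (Proposition 1).
3. If every path of the graph is a candidate, all lazy policies can be exponentially more expensive than the optimum, in exactly the model of [4] (Theorem 3).

## 2 Problem Formulation

### 2.1 Planning as Shortest Path Identification in a Library

Let $G=(V,E)$ be a graph with $n$ edges. Parallel edges are allowed. Edge $e$ has true length $w_e+X_e$, where $w_e\ge0$ is a known estimate and $X_e\in[0,\infty]$ is an unknown *excess*. The excesses are independent with known distributions, and $X=(X_e)_{e\in E}$ is the *world*. Evaluating $e$ reveals $X_e$ at cost $c(e)>0$.

In the *Bernoulli case* of [3], each edge is either *valid* ($X_e=0$) or *blocked* ($X_e=\infty$). For a set $S$ of edges, $c(S)$ and $X(S)$ denote sums over $S$. Logarithms are to base two.

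The library is a list $\Xi=(\xi_1,\dots,\xi_m)$ of simple start–goal paths, each with at most $h\ge2$ edges. It may consist of all such paths. Once the edges in $A$ have been evaluated, the *lazy length* of a path is
$$\ell_A(\xi)=\sum_{e\in\xi}w_e+X(\xi\cap A).$$
The *current path* is the $\xi_j$ that minimizes $(\ell_A(\xi_j),j)$ lexicographically. The set $A$ is *terminal* in two cases:

- The current path has finite lazy length and lies in $A$. It is then the shortest library path, with ties broken by index, and we call it the *answer*.
- The current path has infinite lazy length. Then no library path is feasible, and we say that the answer has length $\infty$.

A *policy* $\pi$ evaluates edges adaptively, possibly at random, until its evaluated set is terminal. Its expected cost is $c(\pi)$, and $\mathrm{OPT}=\inf_\pi c(\pi)$.

The tie rule binds all policies, and it plays no role when path lengths cannot tie. If policies could break ties freely, a library of equal-length paths would give the any-feasible-path problem of [3]. We make no claim about that problem.

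### 2.2 Lazy Policies and the Price of Laziness

A policy is *lazy* if each edge it evaluates lies on the current path at that moment. A lazy policy may know the whole instance and use unlimited computation. Let $\mathrm{LAZY}$ be the infimum of $c(\pi)$ over lazy policies, and let
$$\Pi(m,h)=\sup\ \mathrm{LAZY}/\mathrm{OPT},$$
where the supremum is over instances with at most $m$ paths of at most $h$ edges.

Roadmaps are often reused, so our upper bound also covers a *sequence of queries*. Here the paths of $\Xi$ may have different endpoints, and a query is a sublist with common endpoints. The sequence is fixed independently of the world and of the policy's coins. Evaluations are remembered from one query to the next. The selector answers the queries one at a time, without seeing later ones. The policy it is compared with knows them all, and must reach a set that is terminal for each.

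## 3 Related Work

The closest work is that of Haghtalab, Mackenzie, Procaccia, Salzman and Srinivasa [4]. For unit costs and edges valid with probability $p$, they show that certain selectors make $O(|V|/p)$ evaluations. They also show that on some graphs every algorithm needs this many. Thus lazy search is optimal in the worst case over graphs. Our comparison is instance by instance, where their example of suboptimality gives a constant gap.

Bhardwaj, Choudhury, Boots and Srinivasa [5] pose the problem of finding an optimal selector. They solve it for independent Bernoulli edges when no two paths share an edge. They also use decision region determination, as in [3], to obtain guarantees for policies that need not be lazy. Theorem 1 gives an approximation for their selector problem with independent edges and arbitrary overlaps.

Finding a minimum-weight set by queries is also studied under explorable uncertainty. With adversarial values, the best ratio is linear in the set size [6]. With independent values, Megow and Schlöter [7] obtain ratio $O(\log^2m/\tau)$, where $\tau$ measures how balanced the distributions are. Their algorithm uses the whole set family. Their model differs from ours: distributions are unknown and the benchmark sees the world, which makes the factor $1/\tau$ unavoidable.

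CREDIT combines several known ideas:

- Multiplicative weights with randomized rounding come from online set cover [8] and online sparse covering programs [9], where all coefficients are known.
- Paying for items with accumulated credit is the primal–dual method [10]. It was adapted to stochastic covering by Deshpande, Hellerstein and Kletenik [11], and to costly information by Singla [12].
- Truncating random rewards at a critical scale appears in work of Jiang, Li, Liu and Singla [13].

The difficulty here is that the amount by which a path must be lengthened is unknown. Both that amount and the next path depend on the values being revealed.

Our main lower bound borrows the hidden branch of a tree from Korman's lower bound for polynomial-time online set cover [14]. It also uses separating set systems, as in [15], and two-query decoding of the Hadamard code [16]. A lower bound for online set cover does not directly apply to our setting. We have no adversary, and the sequence of current paths must arise from independent edges of a small, known library.

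## 4 The Randomized Credit Selector

### 4.1 Preliminaries: Gauges

We do not know how much excess is needed to dismiss the current path, so we measure excess on a range of scales. A *gauge* is a function $\varphi:[0,\infty]\to[0,1]$ of one of three types:
$$\text{(a) }\ \sigma\,\mathbb 1[x=\infty],\qquad \text{(b) }\ \min(1,x/r),\qquad \text{(c) }\ \max(\sigma,\mathbb 1[x>0]),$$
where $\sigma\in[0,1]$ and $r\in(0,\infty)$.

The gauges are totally ordered pointwise, from the constant $0$ to the constant $1$. By dominated convergence, $\sum_{e\in\xi_j}\mathbb E\,\varphi(X_e)$ takes every value in $[0,|\xi_j|]$. We may therefore fix gauges $0=\varphi_{j,0}\le\varphi_{j,1}\le\dots\le\varphi_{j,|\xi_j|}=1$ such that
$$a_{j,i}(e):=\mathbb E\,\varphi_{j,i}(X_e)\qquad\text{satisfies}\qquad\sum_{e\in\xi_j}a_{j,i}(e)=i.\tag{1}$$
They depend only on the priors of the edges of $\xi_j$.

### 4.2 A Simple Subproblem: One Path Versus a Terminal Set

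The first lemma is deterministic. It formalizes the observation from the introduction.

**Lemma 1.** *Fix a world and a query. Let $S$ be a terminal set and let $A$ be a set that is not terminal. Let $\xi$ be the current path for $A$, and let $U=\xi\setminus A$. Then $U\cap S\neq\emptyset$, and for every gauge $\varphi$,*
$$\sum_{e\in(\xi\cap A)\setminus S}\varphi(X_e)\ge1\quad\Longrightarrow\quad\sum_{e\in U\cap S}\varphi(X_e)\ge1.$$

*Proof.* See Appendix A.

### 4.3 The CREDIT Algorithm

Put $L=\lceil\log h\rceil$ and $\alpha_j=4\lceil\log(jh)\rceil+7$. Every edge has a *weight* $z_e$, initially $2^{-L}$, and a *credit*, initially zero. Both persist across paths and queries.

> **Algorithm 1 (CREDIT).** While the evaluated set $A$ is not terminal, perform the following iteration.
>
> 1. Let $\xi_j$ be the current path and let $U=\xi_j\setminus A$.
> 2. Choose the largest $i\in\{0,\dots,|\xi_j|\}$ with $\sum_{e\in U}z_e\,a_{j,i}(e)\le\alpha_j$.
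> 3. Raise the credit of each $e\in U$ at rate $a_{j,i}(e)+1/h$, until some $e\in U$ has credit $c(e)$. Pick one such edge and reset its credit to zero.
> 4. *Attempt* this edge: evaluate it with probability $z_e$, and otherwise double $z_e$.

An edge of weight $1$ is evaluated when attempted. Hence each edge is attempted at most $L+1$ times, and there are at most $n(L+1)$ iterations in total.

An iteration reads only the current path, its index, and data stored on its edges. For finitely supported priors, (1) is a piecewise linear equation in $\sigma$ or $1/r$. An iteration then takes a number of arithmetic operations polynomial in $h$ and the support sizes.

### 4.4 Near-Optimality

Fix a deterministic policy $\pi^*$ and let $S^*$ be the set it evaluates. We run CREDIT in the same world. For a pair $(j,i)$ with $i<|\xi_j|$, define two quantities at each point of the run:

- The *exposure* $Y_{j,i}$ is the sum of $z_e\,a_{j,i}(e)$ over all past attempts on edges $e\in\xi_j\setminus S^*$, with $z_e$ taken at the time of the attempt.
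- The *yield* is $R_{j,i}=\sum_{e\in(\xi_j\cap A)\setminus S^*}\varphi_{j,i}(X_e)$.

Attempts count whichever path was current when they were made. The run is *unlucky* if at some point some pair $(j,i)$ has $Y_{j,i}\ge\alpha_j-3$ and $R_{j,i}<1$.

**Lemma 2.** *Conditioned on $S^*$ and on the excesses of its edges, the run is unlucky with probability at most $1/h$.*

*Proof.* See Appendix B.

Let $M\le m$ be the largest index of a path whose initial estimate $\ell_\emptyset$ is at most the length of the answer to a query containing it.

**Theorem 1.** *Suppose the excesses are independent. For every sequence of queries and every policy $\pi^*$, lazy or not, with evaluated set $S^*$,*
$$c(\mathrm{CREDIT})\le4(L+1)\,\mathbb E\big[\alpha_M\,c(S^*)\big].$$
*In particular, $c(\mathrm{CREDIT})=O(\log(mh)\log h)\cdot\mathrm{OPT}$.*

*Proof.* See Appendix C.

The ratio does not depend on the probabilities, lengths or costs. If the library is sorted by initial estimate, then for a single query only paths that initially look no longer than the answer contribute to $M$. If indices are inconvenient to compute, every $\alpha_j$ may be replaced by one number $\alpha\ge\alpha_m$. The same proof then gives ratio $4(L+1)\alpha$.

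## 5 Lower Bounds for Every Selector

### 5.1 A Matching Bound for Libraries

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all sufficiently large $m$ and all $h$ with $(\log m)^C\le h\le m$, there is a single-query instance with independent Bernoulli edges, unit costs, and at most $m$ paths of distinct lengths and at most $h$ edges, such that*
$$\mathrm{LAZY}=\Omega(\log m\log h)\cdot\mathrm{OPT}.$$
*Hence $\Pi(m,h)=\Theta(\log m\log h)$ in this range.*

#### Motivation

A few edges encode a branch of a tree and many random linear equations. An unrestricted policy reads these first. It solves the equations and then needs one blocked edge from each of $2^t$ groups. A lazy policy meets the equations gradually and must keep repairing its solution. We force it to evaluate $\Omega(t)$ edges per group at each of $D$ levels of the tree.

#### Construction

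Let $t$ be large and let $1\le D\le t$. Put
$$T=4\lceil\log t\rceil,\qquad k=4T,\qquad J=\lceil t/T\rceil,\qquad b=\lceil DJ/t\rceil.$$
Take a complete binary tree of depth $D$. Each internal node has $J$ *rounds*, and each round has $2T$ *steps*. To each pair consisting of a depth $d<D$ and a round $\rho\le J$, assign a *direction* $y\in[t]$ and a *block* $\beta\in[b]$. Distinct pairs $(d,\rho)$ receive distinct pairs $(y,\beta)$.

There are three kinds of edges, all independent.

- **Guards.** Each left child in the tree has a guard, valid with probability $1/2$. Let $\Gamma(u)$ be the set of guards of $u$ and its ancestors. The *spine* $u_0,\dots,u_D$ starts at the root and moves to the left child exactly when that child's guard is valid.
- **Keys.** For each internal node, round, step and vector $\eta\in\mathbb F_2^{k+1}$ there is a key, valid with probability $2^{-k-1}$.
- **Walls.** For each leaf $v$, *slot* $s\in\mathbb F_2^t$ and *label* $x=(x_1,\dots,x_b)\in(\mathbb F_2^k)^b$ there is a wall $(v,s,x)$, which is always blocked. It is *below* $u$ if $v$ is in the subtree of $u$.

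In a round with direction $y$ and block $\beta$, the slots form $2^{t-1}$ *pairs*, each consisting of two slots that differ only in coordinate $y$. The *signature* of the wall $(v,s,x)$ is $\omega=(x_\beta,s_y)\in\mathbb F_2^{k+1}$.

A set $\Lambda$ of keys is *contradictory* if $(0,\dots,0,1)$ lies in the span of their vectors. Otherwise some $z\in\mathbb F_2^k$ *solves* $\Lambda$, meaning that $\langle\eta,(z,1)\rangle=0$ for the vector $\eta$ of every key in $\Lambda$. For $|\Lambda|\le k+1$, let $H_\Lambda(\omega)\in\mathbb F_2^{k+1}$ list the products $\langle\eta,\omega\rangle$ over the keys of $\Lambda$, padded with zeros.

Fix a family $\mathcal F$ of at most $2^tt(k+2)$ subsets of $\mathbb F_2^{k+1}$ with this property: for any disjoint $W_0,W_1$ with $|W_0|+|W_1|\le t$, some $F\in\mathcal F$ contains $W_0$ and avoids $W_1$. Uniformly random subsets work with positive probability. Indeed, a given nonempty pair fails with probability at most $e^{-t(k+2)}$, and there are at most $2^{t(k+2)}$ such pairs.

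We now list the paths as edge sets. Consider step $i$ of a round at node $u$. Let $\Lambda$ range over all sets of at most $k+1$ keys from steps $1,\dots,i$ of that round at $u$.

- If $\Lambda$ is contradictory, the step has the *exit path* $\Gamma(u)\cup\Lambda$.
- Otherwise, for each pair of slots and each $F\in\mathcal F$, the step has a *test path*. It consists of $\Gamma(u)$, $\Lambda$, and all walls $(v,s,x)$ below $u$ with $s$ in the pair and
$$\mathbb 1[H_\Lambda(x_\beta,s_y)\in F]=s_y.\tag{2}$$

Each leaf $v$ has the single exit path $\Gamma(v)$. Order the paths by node in preorder (left before right), then by round, then by step. Within a step, exit paths come first.

To obtain a graph, give the edges above disjoint endpoints. For each listed set, add private *connectors*, always valid, that string its edges into a start–goal path. Give every edge length $1$, except that the first connector of each path is made long enough for path lengths to increase strictly in the chosen order. A set of $q$ edges becomes a path of $2q+1$ edges. All evaluation costs are $1$.

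#### Analysis

**Lemma 3.** *For large $t$, the instance has at most $2^{4t}$ paths, each with at most $2^{5D}t^{33}$ edges, and $\mathrm{OPT}\le2^{t+1}$.*

*Proof.* See Appendix D.

**Lemma 4.** *For large $t$, the instance has $\mathrm{LAZY}\ge Dt\,2^t/32$.*

*Proof.* See Appendix E.

*Proof of Theorem 2.* Take $C=66$, $t=\lfloor\frac14\log m\rfloor$ and $D=\lfloor\frac1{10}\log h\rfloor$. Then $1\le D\le t$ and $2^{4t}\le m$, and both $2^{5D}$ and $t^{33}$ are at most $\sqrt h$. Lemmas 3 and 4 give $\mathrm{LAZY}/\mathrm{OPT}\ge Dt/64$. The upper bound is Theorem 1. ∎

### 5.2 Short Paths

When the library is exponentially large in $h$, no selector improves by more than a constant factor on the elementary ratio $h$.

**Proposition 1.** *$\Pi(m,h)\le h$ always. If $h\le\log m$, then $\Pi(m,h)\ge(h+1)/5$, already for Bernoulli edges with nonuniform costs.*

*Proof.* See Appendix F.

### 5.3 Searching Without a Library

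**Theorem 3.** *For infinitely many $n$ there is an $n$-edge series–parallel graph with the following property. If costs are $1$, each edge is independently valid with probability $1/2$, and all start–goal paths are candidates, then*
$$\mathrm{OPT}=O(\log^2n)\qquad\text{and}\qquad\mathrm{LAZY}=\Omega(n/\log^2n).$$
*This holds however ties are broken.*

*Proof.* See Appendix G.

The cuts of this graph are root-to-leaf paths in a forest. An unrestricted policy searches for a blocked cut from the roots, while a lazy policy is forced to start from the leaves.

### 5.4 The Role of Independence

Theorem 1 fails for general priors, even with two paths and unit costs. Let $h$ be a power of two. Let the shorter path have $h$ edges, exactly one of which, chosen uniformly, is blocked. Let the longer path have $\log h$ other edges, whose states spell the position of the blocked edge. An unrestricted policy makes $\log h+1$ evaluations. A lazy policy makes at least $(h+1)/2$ in expectation.

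## 6 Conclusion

For independent edges and $(\log m)^C\le h\le m$, evaluating only the current shortest path costs a factor $\Theta(\log m\log h)$ in the worst case. A selector that stores two numbers per edge attains this factor. Libraries were introduced in [3] to simplify the problem, and our results give them a second role: a small library guarantees that laziness is cheap, while on a whole graph it can be exponentially expensive.

We have not optimized constants or run experiments. The exact order of $\Pi(m,h)$ remains open for $\log m<h<(\log m)^C$, and for $h$ superpolynomial in $m$. It would also be useful to know which geometric roadmaps have a small price of laziness without a library.

## References

[1] R. Bohlin and L. E. Kavraki. Path planning using lazy PRM. *ICRA*, 2000.

[2] C. M. Dellin and S. S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. *ICAPS*, 2016. arXiv:1603.03490.

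[3] S. Choudhury, S. Javdani, S. Srinivasa and S. Scherer. Near-optimal edge evaluation in explicit generalized binomial graphs. *NIPS*, 2017. arXiv:1706.09351.

[4] N. Haghtalab, S. Mackenzie, A. D. Procaccia, O. Salzman and S. S. Srinivasa. The provable virtue of laziness in motion planning. *ICAPS*, 2018. arXiv:1710.04101.

[5] M. Bhardwaj, S. Choudhury, B. Boots and S. Srinivasa. Leveraging experience in lazy search. arXiv:2110.04669, 2021.

[6] T. Erlebach, M. Hoffmann and F. Kammer. Query-competitive algorithms for cheapest set problems under uncertainty. *Theoretical Computer Science*, 2016.

[7] N. Megow and J. Schlöter. Set selection under explorable stochastic uncertainty via covering techniques. *IPCO*, 2023. arXiv:2211.01097.

[8] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 2009.

[9] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. *Mathematics of Operations Research*, 2014.

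[10] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.

[11] A. Deshpande, L. Hellerstein and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *SODA*, 2014.

[12] S. Singla. The price of information in combinatorial optimization. *SODA*, 2018. arXiv:1711.00405.

[13] H. Jiang, J. Li, D. Liu and S. Singla. Algorithms and adaptivity gaps for stochastic $k$-TSP. *ITCS*, 2020.

[14] S. Korman. *On the use of randomization in the online set cover problem.* Master's thesis, Weizmann Institute of Science, 2004.

[15] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 1994.

[16] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

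## Appendices

### A Proof of Lemma 1

Since $A$ is not terminal, $\ell_A(\xi)$ is finite and $U\ne\emptyset$. If $\xi$ is the answer, then $\xi\subseteq S$. The first claim follows, and the implication is vacuous.

Otherwise we claim that $\ell_S(\xi)>\ell_A(\xi)$. If no path is feasible, then $\ell_S(\xi)=\infty$. If the answer is $\xi_{j^*}$ and $\xi=\xi_j$ with $j\ne j^*$, then lexicographically
$$(\ell_A(\xi_j),j)<(\ell_A(\xi_{j^*}),j^*)\le(\ell_S(\xi_{j^*}),j^*)<(\ell_S(\xi_j),j).$$
The middle inequality uses $\xi_{j^*}\subseteq S$. This proves the claim. Cancelling the common finite terms gives
$$X(U\cap S)>X\big((\xi\cap A)\setminus S\big)\ge0.\tag{3}$$
In particular, some $e\in U\cap S$ has $X_e>0$. This proves the first claim, and also the implication for gauges of type (c).

For type (b), a set $W$ satisfies $\sum_{e\in W}\min(1,X_e/r)\ge1$ exactly when $X(W)\ge r$, so the implication follows from (3). For type (a), the hypothesis cannot hold, because all excesses in $\xi\cap A$ are finite. ∎

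### B Proof of Lemma 2

For each fixed set $S$, the event $S^*=S$ depends only on the excesses of edges in $S$. After the conditioning in the lemma, the excesses outside $S^*$ are therefore still independent and have their prior distributions.

Fix $(j,i)$ and drop these subscripts. We claim that $Z=\exp(Y/2-R)$ is a supermartingale over the iterations. It changes only when an edge $e\in\xi_j\setminus S^*$ is attempted. That edge and its weight are determined by the past, and $X_e$ is independent of the past. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the expected factor by which $Z$ changes is
$$\exp\!\big(z_ea(e)/2\big)\Big(1-z_e+z_e\,\mathbb E\exp(-\varphi(X_e))\Big)\le\exp\!\big(z_ea(e)/2\big)\big(1-z_ea(e)/2\big)\le1.$$

Initially $Z=1$. If $Y\ge\alpha_j-3$ and $R<1$, then
$$Z\ge\exp\big(2\lceil\log(jh)\rceil+1\big)\ge2(jh)^2.$$
By the maximal inequality for nonnegative supermartingales, this ever happens with probability at most $1/(2j^2h^2)$. There are at most $h$ values of $i$ for each $j$, and $\sum_jj^{-2}<2$. A union bound completes the proof. ∎

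### C Proof of Theorem 1

By conditioning on its coins, we may assume that $\pi^*$ is deterministic. Index the iterations of CREDIT by $\tau$. In iteration $\tau$, write $\alpha^\tau,U^\tau,\varphi^\tau,a^\tau$ for $\alpha_j,U,\varphi_{j,i},a_{j,i}$, and let $\Delta^\tau\ge0$ be the duration of line 3. Put
$$W=\sum_\tau\alpha^\tau\Delta^\tau,\qquad K=(L+1)\,\alpha_M\,c(S^*).$$
The lazy length of a current path never exceeds the length of the answer, so $\alpha^\tau\le\alpha_M$. Also, $K$ is determined by $S^*$ and the excesses of its edges, since these determine the length of every answer.

**Step 1: the cost is at most $\frac87\mathbb EW$.** An attempt on $e$ has conditional expected cost $z_ec(e)$. Before that attempt, $e$ received credit exactly $c(e)$ while its weight was $z_e$. Hence
$$c(\mathrm{CREDIT})\le\mathbb E\sum_\tau\Delta^\tau\sum_{e\in U^\tau}z_e\big(a^\tau(e)+1/h\big)\le\mathbb E\sum_\tau\Delta^\tau(\alpha^\tau+1)\le\tfrac87\,\mathbb EW,\tag{4}$$
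where weights are taken at the start of each iteration.

**Step 2: the credit given to $S^*$ is bounded.** An edge receives at most $c(e)$ credit at each of its $L+1$ possible weights. In every run, therefore,
$$\sum_\tau\alpha^\tau\Delta^\tau\sum_{e\in U^\tau\cap S^*}\big(a^\tau(e)+1/h\big)\le K.\tag{5}$$
By Lemma 1, $U^\tau\cap S^*$ is never empty, so (5) gives $W\le hK$. Lemma 2 then yields
$$\mathbb E\big[W\,\mathbb 1[\text{unlucky}]\big]\le\mathbb EK.\tag{6}$$

**Step 3: realized values may be replaced by their means.** Fix $e$ and $\tau$. Condition on all coins of CREDIT and on all excesses other than $X_e$. This determines whether $e\in S^*$, because $\pi^*$ decides to evaluate $e$ before seeing $X_e$. For the same reason it determines whether iteration $\tau$ takes place with $e\in U^\tau$. In that case it also determines $\alpha^\tau$, $\Delta^\tau$ and $\varphi^\tau$.

By independence, the conditional mean of $\varphi^\tau(X_e)$ is $a^\tau(e)$. Summing over $e$ and $\tau$ and using (5),
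$$\mathbb E\sum_\tau\alpha^\tau\Delta^\tau\sum_{e\in U^\tau\cap S^*}\big(a^\tau(e)+\varphi^\tau(X_e)\big)\le2\,\mathbb EK.\tag{7}$$

**Step 4: every iteration makes progress.** We claim that, unless the run is unlucky, every iteration satisfies
$$\sum_{e\in U^\tau\cap S^*}\big(a^\tau(e)+\varphi^\tau(X_e)\big)\ge1.\tag{8}$$
Fix an iteration, with path $\xi_j$ and index $i$, and drop $\tau$. If $i=|\xi_j|$, then $\varphi=1$, and (8) holds because $U\cap S^*\neq\emptyset$. We may thus assume that $i<|\xi_j|$ and that $\sum_{e\in U\cap S^*}a(e)<1$.

The differences $a_{j,i+1}(e)-a_{j,i}(e)$ are nonnegative, and by (1) they sum to $1$ over $\xi_j$. Since $i$ is maximal and all weights are at most $1$,
$$\sum_{e\in U}z_ea(e)>\alpha_j-1,\qquad\text{and hence}\qquad\sum_{e\in U\setminus S^*}z_ea(e)>\alpha_j-2.$$
The weights at the past attempts on an unevaluated edge $e$ sum to $z_e-2^{-L}$. As $|U|2^{-L}\le1$, the exposure $Y_{j,i}$ exceeds $\alpha_j-3$. The run is not unlucky, so $R_{j,i}\ge1$. Lemma 1 now gives $\sum_{e\in U\cap S^*}\varphi(X_e)\ge1$, which proves (8).

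By (7) and (8), $\mathbb E\big[W\,\mathbb 1[\text{not unlucky}]\big]\le2\,\mathbb EK$. With (6) we obtain $\mathbb EW\le3\,\mathbb EK$, and (4) gives $c(\mathrm{CREDIT})\le4\,\mathbb EK$. ∎

### D Proof of Lemma 3

**Size.** There are fewer than $2^{D+1}\le2^{t+1}$ nodes, with $O(t)$ steps each. A step has at most $(2T2^{k+1}+1)^{k+1}=2^{O(\log^2t)}$ choices of $\Lambda$. Each choice gives at most $2^{t-1}|\mathcal F|$ paths. The total is $2^{3t+O(\log^2t)}\le2^{4t}$.

Since $b\le D/T+2$, a label has $bk\le4D+8T$ bits. A path therefore has at most $2^{5D+8T+1}$ walls, $D$ guards and $k+1$ keys. As $2^{8T}=O(t^{32})$, it has at most $2^{5D}t^{33}$ edges, including connectors.

**The policy.** Find the spine by evaluating $D$ guards, and evaluate all keys at spine nodes. For each round $\rho$ at $u_d$, take the longest initial sequence of steps whose valid keys are not contradictory. Let $z_{d,\rho}$ solve those keys.

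For each slot $s$, define a label $x(s)$ by
$$x(s)_\beta=\sum_{(d,\rho)\text{ with block }\beta}s_{y(d,\rho)}\,z_{d,\rho},$$
where $y(d,\rho)$ is the direction of $(d,\rho)$. Evaluate the $2^t$ walls $(u_D,s,x(s))$. Finally, evaluate the connectors of the first valid exit path $\xi^*$ at a spine node. Such a path exists because the exit path of $u_D$ is valid.

The number of evaluations is $2^t+t^{O(1)}\le2^{t+1}$.

**Correctness.** The path $\xi^*$ is fully evaluated. We check that each earlier path contains an evaluated blocked edge. An earlier path at a node off the spine contains a blocked guard that was evaluated in finding the spine. An earlier exit path at a spine node contains a blocked key.

It remains to consider an earlier test path at $u_d$ whose keys $\Lambda$ are all valid. Suppose it lies in step $i$ of round $\rho$. The valid keys of steps $1,\dots,i$ are not contradictory. Otherwise at most $k+1$ of them would form a valid exit path preceding this test path. Hence $z_{d,\rho}$ solves $\Lambda$.

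Let $\{s,s'\}$ be the pair of the test path. Only $(d,\rho)$ has its combination of direction and block. The signatures of $(u_D,s,x(s))$ and $(u_D,s',x(s'))$ therefore differ by $(z_{d,\rho},1)$. They have the same value under $H_\Lambda$ and different last coordinates. By (2), exactly one of these two walls lies on the test path. ∎

### E Proof of Lemma 4

By averaging over its coins, it suffices to consider a deterministic lazy policy. Call a path *refuted* if it has an evaluated blocked edge. The current path is the first path that is not refuted.

For an initial segment of the library, stop the run when all its paths are refuted, or when the search ends if that comes first. We call this the *end* of the segment. Up to that time, the policy evaluates only edges on paths of the segment. The stopped run is thus independent of every edge that occurs only on later paths. The end of a step, or of a node, means the end of the segment that finishes with its last path. A step is *passed* if that whole segment is eventually refuted.

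**Step 1: early exits are rare.** Suppose the valid keys of a round are contradictory. Then for some $q\ge1$, there are $q$ distinct valid keys whose vectors sum to $(0,\dots,0,1)$. At most $(2T)^q2^{(k+1)(q-1)}/q!$ sets of $q$ keys have this sum, and each is valid with probability $2^{-(k+1)q}$. The round is therefore contradictory with probability at most
$$e^{2T}2^{-k-1}\le2^{-T}\le t^{-4}.$$

The spine has at most $t^2$ rounds. With probability at least $3/4$, none is contradictory. Every test path contains a wall: if $z$ solves $\Lambda$, then one of two walls of the pair whose signatures differ by $(z,1)$ satisfies (2). So on this event the answer is the exit path of $u_D$, and all steps on the spine are passed.

**Step 2: half of the work is lost at each level.** For $d<D$, let $g_d$ count the walls evaluated while the current path belongs to $u_d$. Let $n_d\ge g_d$ count the walls below $u_d$ that have been evaluated by the end of $u_d$.

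Before the paths of $u_d$, a wall below $u_d$ occurs only on paths of its ancestors. Given $u_{d-1}$, the guard that selects $u_d$ is independent of the run up to the end of $u_{d-1}$. Hence $n_0=g_0$, and $\mathbb En_d=\mathbb Eg_d+\frac12\mathbb En_{d-1}$ for $d\ge1$. It follows that
$$\sum_{d<D}\mathbb Eg_d\ge\frac12\sum_{d<D}\mathbb En_d.\tag{9}$$
It remains to prove that $\mathbb En_d\ge t2^t/16$ for every $d<D$.

**Step 3: one round and one pair.** Fix a round at $u_d$ and a pair of slots. Let $I_i$ be the set of signatures of those walls below $u_d$, with slot in the pair, that have been evaluated by the end of step $i$. Define $I_0$ in the same way, using the segment that precedes the round.

Let $\Lambda_i$ be the set of valid keys in steps $1,\dots,i$. Call two signatures *$i$-equivalent* if they have the same inner product with the vector of each key in $\Lambda_i$. For a set $I$ of signatures, put
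$$\Phi_i(I)=|I|-\#\{i\text{-equivalence classes meeting }I\}.$$
This is nonnegative and nonincreasing in $i$, and adding one signature to $I$ raises it by at most one. With $\delta_i=\Phi_i(I_i)-\Phi_{i+1}(I_i)\ge0$, telescoping gives
$$\sum_{i=T}^{2T-1}\delta_i\le\Phi_T(I_T)+|I_{2T}\setminus I_T|\le\Phi_T(I_0)+|I_{2T}\setminus I_0|.\tag{10}$$

Two distinct signatures are distinguished by exactly $2^k$ vectors $\eta$. The valid keys of one step therefore distinguish them with probability
$$1-(1-2^{-k-1})^{2^k}\ge1-e^{-1/2}>\tfrac13.\tag{11}$$
The keys of the round are independent of $I_0$, and $\Phi_T(I_0)$ is at most the number of $T$-equivalent pairs in $I_0$. Hence
$$\mathbb E\big[\Phi_T(I_0)\,\mathbb 1[|I_0|\le t]\big]\le t^2(2/3)^T\le1.\tag{12}$$

Let $\mathcal E_i$ be the event that step $i$ is passed and $|I_i|\le t$. We claim that on $\mathcal E_i$, the set $I_i$ contains two distinct $i$-equivalent signatures.

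Since the step is passed, it has no valid exit path, so $\Lambda_i$ is not contradictory. Choose $\Lambda\subseteq\Lambda_i$ with $|\Lambda|\le k+1$ and the same span. For $q\in\{0,1\}$, let $W_q$ be the image under $H_\Lambda$ of the signatures in $I_i$ with last coordinate $q$. If $W_0$ and $W_1$ were disjoint, some $F\in\mathcal F$ would contain $W_0$ and avoid $W_1$. By (2), the test path for $\Lambda$, $F$ and our pair would then contain no evaluated wall. Its other edges are valid, so it would not be refuted, a contradiction. Thus $W_0\cap W_1\ne\emptyset$, which proves the claim.

The keys of step $i+1$ are independent of $\Lambda_i$ and of the run up to the end of step $i$. By (11), $\mathbb E[\delta_i\,\mathbb 1[\mathcal E_i]]\ge\frac13\Pr[\mathcal E_i]$. Now multiply (10) by $\mathbb 1[|I_0|\le t]$, which equals $1$ on each $\mathcal E_i$, and use (12):
$$\mathbb E\,|I_{2T}\setminus I_0|\ge\frac13\sum_{i=T}^{2T-1}\Pr[\mathcal E_i]-1.\tag{13}$$

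**Step 4: summing over pairs and rounds.** If $\mathbb En_d>t2^t/8$, there is nothing to prove. Otherwise, in any step at $u_d$, the expected number of pairs with $|I_i|>t$ is at most $\mathbb En_d/t\le2^t/8$. This is a quarter of all pairs. By Step 1, the average of $\Pr[\mathcal E_i]$ over the pairs is then at least $1/2$.

Each signature counted in (13) requires a new wall, evaluated during this round and with its slot in this pair. Summing (13) over the $2^{t-1}$ pairs and $J$ rounds, and using $T\ge24$,
$$\mathbb En_d\ge\mathbb Eg_d\ge J\,2^{t-1}\Big(\frac T6-1\Big)\ge\frac{JT\,2^t}{16}\ge\frac{t\,2^t}{16}.$$
Together with (9), this proves the lemma. ∎

### F Proof of Proposition 1

**Upper bound.** This is the standard argument of [10]. Raise the credit of all unevaluated edges on the current path at rate $1$, and evaluate an edge when its credit reaches its cost. By Lemma 1, for any terminal set $S$, some edge of $S$ is always receiving credit. The total duration is thus at most $c(S)$, and the total cost is at most $h\,c(S)$.

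**Lower bound.** Join $h$ stages in series, and take all $2^h$ paths. Stage $i$ has two parallel edges. With $p_i=2/(i+1)$, they are:

- a short edge of length $1$ and cost $p_i$, which is always blocked;
- a long edge of length $2$ and cost $1/(h(h+1))$, which is blocked with probability $p_i$.

Since $p_1=1$, no path is feasible. A policy must exhibit a stage with both edges blocked.

An unrestricted policy evaluates all long edges, and then the short edge of the last stage whose long edge is blocked. This is stage $i$ with probability
$$p_i\prod_{j>i}(1-p_j)=\frac{2i}{h(h+1)}.$$
Since $ip_i\le2$, we get $\mathrm{OPT}\le5/(h+1)$.

The long edge of a stage is on the current path only after its short edge has been evaluated. For a lazy policy, the event $A_i$ that the short edge of stage $i$ is evaluated is therefore independent of the long edge of that stage. The expected cost is at least
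$$\sum_ip_i\Pr[A_i]=\sum_i\Pr[A_i\text{ and the long edge of stage }i\text{ is blocked}]\ge1.\qquad∎$$

### G Proof of Theorem 3

Let $G_0$ be a single edge of length $1$, called its *bridge*. Form $G_k$ by joining two copies of $G_{k-1}$ in series and adding a bridge of length $3^k$ between the two ends. We say that this bridge has *level* $k$.

Let $G$ consist of $R=2(D+2)^2$ copies of $G_D$ in series. It has $n=R(2^{D+1}-1)$ edges, so $D=\Theta(\log n)$.

**An unrestricted policy.** Call a copy of $G_k$ *cut* if no valid path within it joins its ends. For $k\ge1$, this happens exactly when its bridge is blocked and at least one of its two subcopies is cut. The probability $q_k$ of being cut satisfies $q_0=1/2$ and $q_k=q_{k-1}-q_{k-1}^2/2$. Hence
$$\frac1{q_k}=\frac1{q_{k-1}}+\frac1{2-q_{k-1}}\le\frac1{q_{k-1}}+1,\qquad\text{so}\qquad q_k\ge\frac1{k+2}.$$

To test a copy, evaluate its bridge, and test both subcopies only if the bridge is blocked. The expected cost satisfies $c_0=1$ and $c_k=1+c_{k-1}$, so $c_k=k+1$.

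Test the copies of $G_D$ in order until one is cut. The evaluated set is then terminal. If none is cut, evaluate every edge. This last event has probability at most $e^{-2(D+2)}\le1/n$. Therefore
$$\mathrm{OPT}\le(D+1)(D+2)+1.$$

**Lazy policies.** Let $N_k$ be the number of level-$k$ bridges evaluated, and let $B_k$ be the number of these that are blocked. Whether an edge is evaluated is independent of its own state, so $\mathbb EB_k=\frac12\mathbb EN_k$.

For $k\ge1$, a level-$k$ bridge lies on the current path only if the bridge of one of its subcopies has been found blocked. Otherwise those two bridges would give a shorter route, since $2\cdot3^{k-1}<3^k$. Hence $N_k\le B_{k-1}$, and so
$$\mathbb EB_D\le2^{-D-1}\,\mathbb EN_0.$$

With probability at least $1/2$, the graph has no valid path. The policy must then refute the path formed by the $R$ bridges of level $D$, so $B_D\ge1$. We conclude that $\mathbb EN_0\ge2^D=\Omega(n/\log^2n)$. ∎

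The gap does not depend on the instance being infeasible. Add $\lceil\log n\rceil$ start–goal edges, each longer than every path of $G$. A valid path then exists with probability at least $1-1/n$. The upper bound grows by at most $\lceil\log n\rceil$, and the lower bound still applies, because all paths of $G$ must be refuted whenever $G$ is cut.
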